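# Restless Consensus in Social Networks: How Often Utilitarian Beliefs Oscillate in a Large Society

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of utilitarian beliefs of Nait El Barj and Sautory, hatred can cycle forever in a finite society, whereas it converges in an infinite society with uniform preferences. We ask what a large finite society does. We assume independent uniform preferences, a punishment $0<\chi<1/2$, and a largest influence weight that tends to zero. The probability of perpetual oscillation then stays bounded away from zero and one, although the amplitude vanishes. If no order of magnitude of the weights retains a positive share of influence, as under Zipf's law, the period has an explicit limit law, generated by a Markov chain that multiplies it by random integers. With equal weights the period does not have this limit law. If the population grows and then $\chi\to0$, the network ceases to matter to first order. The society oscillates with probability asymptotic to $5\chi/6$, and its period is then $k\ge2$ with probability tending to $\varphi(k)/(2^k-1)$, where $\varphi$ is Euler's totient.

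*"Changing, it rests." – Heraclitus, fragment 84a.*

## 1 Introduction and motivation

One person can keep a whole group from making up its mind. Consider a citizen who listens to a demagogue while hostility around her is moderate, and turns away once it passes a certain level. Her withdrawal lowers the consensus a little, and she starts listening again. In a large society her influence is tiny, so she matters only if the consensus would otherwise come to rest very near her threshold. But a large society also contains many such thresholds.

Nait El Barj and Sautory (2024) propose a model in which this behaviour arises from preferences. Agents take pleasure in blaming a scapegoat, are punished for acting on the blame, and choose whether to hear a leader or a policymaker. Their Proposition 5 describes two outcomes. A finite society may cycle, while under uniform preferences the infinite-population dynamics converge to a level that depends only on the punishment.

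This leaves a question. Draw a large but finite society with those same uniform preferences, and let time run. How likely is it to oscillate forever, with what period, and does the network matter?

We study networks in which every agent's influence tends to zero, with a fixed punishment $0<\chi<1/2$. The level of hatred becomes deterministic, but convergence and perpetual oscillation both keep a probability bounded away from zero. Our main result is the exact limit law of the period when influence is spread over many orders of magnitude. Under Zipf's law with $\chi=1/4$, about 86.4% of large societies settle, 5.0% alternate between two levels, and 8.6% have a longer period. Equal influence gives different statistics. As the punishment becomes weak, all these networks share one law to first order.

Section 2 recalls the model. Section 3 describes the mechanism and earlier work. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

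## 2 Model

We use the world with diverse information of Nait El Barj and Sautory (2024, Section 4.2), with one social group of $N$ agents. Agent $i$ has a taste for blame $\sigma_i$. She gives credibility $\phi_i$ to the leader and $1-\phi_i$ to the policymaker. If the last consensus was $c$, her chosen belief is

$$
f_i(c)=\begin{cases}\phi_ic&\text{if she samples the policymaker,}\\ c&\text{if she samples no signal,}\\ \phi_i+(1-\phi_i)c&\text{if she samples the leader.}\end{cases}
$$

With punishment $\chi$, utility maximisation gives the following rule, derived in the proof of their Proposition 4.

- If $c\le1/2$, she samples the policymaker when $\sigma_i\le2\chi c$, the leader when $\sigma_i>2\chi(1-c)$, and no signal otherwise.
- If $c>1/2$, she samples the leader when $\sigma_i>2\chi(\phi_i+c-2\phi_ic)$, and the policymaker otherwise.

Communication then produces a consensus as in DeGroot (1974). The network enters through deterministic influence weights $w_i>0$, which sum to one:

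$$
c_0=0,\qquad c_{t+1}=F(c_t)=\sum_{i=1}^Nw_if_i(c_t).
$$

**Standing assumptions.** The $\sigma_i$ and $\phi_i$ are independent and uniform on $(0,1)$, and are drawn once. We take $0<\chi<1/2$, since for $\chi\ge1/2$ the consensus never leaves zero. As $N\to\infty$, the largest weight $\omega=\max_iw_i$ tends to zero. This is the condition for a wise society in Golub and Jackson (2010).

The *period* $Q$ is the least $q\ge1$ such that $(c_{qt+r})_{t\ge0}$ converges for every $r$. We put $Q=\infty$ if there is no such $q$. The society *settles* if $Q=1$ and *oscillates* otherwise.

**Example.** Let $\chi=1/4$. Take two agents of equal weight, with $(\sigma_1,\phi_1)=(9/10,1/2)$ and $(\sigma_2,\phi_2)=(5/16,1/4)$. The first always follows the leader. The second abandons him when the consensus reaches $3/4$. Thus $F(c)=3/8+5c/8$ on $(1/2,3/4)$ and $F(c)=1/4+3c/8$ on $[3/4,1]$. The graph jumps over the diagonal, and the consensus approaches the cycle $0.561,\ 0.725,\ 0.828$. Here $Q=3$.

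## 3 Sources of oscillation and related literature

Let $y^*$ be the positive solution of $y=1-2\chi-\frac23\chi y^2$, and define

$$
c^*=\frac{1+y^*}2,\qquad \delta=\frac{\chi y^*}3,\qquad \lambda=\frac12-\delta,\qquad \bar\lambda=\frac12-2\delta,
$$

$$
a_-=\frac\chi4+\frac\delta2,\qquad a_+=\frac\chi4-\frac\delta2,\qquad \theta=\frac{a_-}\delta .
$$

Since $1+4\delta=\sqrt{1+\frac83\chi(1-2\chi)}$, we have $0<\delta<1/25$.

The averaged map $\mathbb EF$ has the fixed point $c^*$, and its slope there is $\bar\lambda$. Near $c^*$ the actual map $F$ consists of short affine pieces whose slope is close to the larger number $\lambda$. Jumps account for the difference. Agents with $\phi_i<1/2$ leave the leader as the consensus rises, and produce downward jumps of total size $a_-$ per unit length. Agents with $\phi_i>1/2$ join him, and produce upward jumps of total size $a_+$ per unit length.

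The general theory of such maps establishes periodicity. Nogueira, Pires and Rosales (2018) prove that for almost every placement of the discontinuities, all orbits of a piecewise contraction of the interval approach cycles. They also bound the number of cycles. Chazelle (2012) and Cros, Morante and Ugalde (2007) study asymptotic periodicity in networks. These results do not determine which period our society selects.

The case of a single downward jump is classical. It is the neuron model of Nagumo and Sato (1972), also known as a contracted rotation. Its periods were determined by Ding and Hemmer (1987) and Bugeaud (1993). We use their result in the form given by Laurent and Nogueira (2018), and the totients in our formulas come from it. Our contribution is to determine how the orbit meets the many random jumps of $F$, and how their effects compound.

Granovetter (1978) stressed that the outcome of a threshold model can be sensitive to individual thresholds. For mixtures of coordinating and anti-coordinating agents, Vanelli et al. (2019) characterise the equilibria for given thresholds. Aghaeeyan and Ramazi (2023) prove that the amplitude of perpetual fluctuations vanishes as such a population grows. We study the probability and the period of the fluctuations. The closest work in spirit that we know is Adamaszek, Adams and Motta (2017), on periodic points of a rotation rounded to a random finite set. We know of no earlier limit law for the period of a large random threshold system with a stable mean field.

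## 4 Application of the model to large societies

### 4.1 A world without a dominant agent

**Proposition 1.** *Fix $\chi$ and let $N\to\infty$ under the standing assumptions.*

1. *$\limsup_t|c_t-c^*|\to0$ in probability.*
2. *Every limit point of the probability that $F$ has no fixed point lies between $\delta/(1-\bar\lambda)$ and $a_-/(1-\bar\lambda)$.*
3. *For an absolute constant $p_0>0$,*
$$
p_0\le\liminf\mathbb P(Q=1)\le\limsup\mathbb P(Q=1)\le\frac{1-\lambda}{1-\bar\lambda}<1 .
$$

For $\chi=1/4$, between 6.6% and 14.2% of large societies have no equilibrium at all, even though the averaged map has a globally attracting one.

Part 1 corrects the value $1-\chi$ given in Proposition 5 of Nait El Barj and Sautory. Their calculation averages separately the size of an agent's change of belief and the indicator that she makes it, although both depend on $\phi_i$. For $\chi=1/4$ the level is $\sqrt3-1$ rather than $3/4$. Their conclusion that the level depends only on the punishment stands.

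### 4.2 A world with multiscale influence

Call influence *multiscale* if

$$
\gamma=\sup_{h>0}\sum_{i:\ h\le w_i\le2h}w_i\longrightarrow0 .
$$

Zipf's law, $w_i\propto1/i$, gives $\gamma=O(1/\log N)$. For integers $q\ge1$ and $k\ge2$, put

$$
\rho_k(q,x)=q\,\varphi(k)\,x^{q(k-1)-1}\,\frac{1-x^q}{1-x^{qk}},
$$

where $\varphi$ is Euler's totient. Consider the Markov chain on the positive integers whose time $x$ runs from $\bar\lambda$ to $\lambda$. It starts at $1$ and jumps from $q$ to $kq$ at rate $\theta\rho_k(q,x)$. Let $\pi$ be the law of its final state.

**Proposition 2.** *Fix $\chi$. Under the standing assumptions, if influence is multiscale, the law of $Q$ converges to $\pi$ in total variation. In particular, every finite period has positive limiting probability, and*

$$
\mathbb P(Q=1)\to\left(\frac{1-\lambda}{1-\bar\lambda}\right)^{\theta},\qquad
\mathbb P(Q\le2)\to\left(\frac{1-\lambda^2}{1-\bar\lambda^2}\right)^{\theta}.
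$$

As the consensus approaches a cycle, its movements around that cycle shrink, and less and less influential agents become individually visible. Agents who are still too small to be seen act only through their average. The effective slope $x$ therefore moves from $\bar\lambda$ to $\lambda$.

Occasionally one point of the current $q$-cycle lies near the threshold of an agent who has just become visible. If she is one who leaves the leader, she may change sides in a pattern that repeats every $k$ turns of the cycle. The period becomes $kq$, and the process continues at finer scales.

### 4.3 A world with weak punishment

**Proposition 3.** *Under the standing assumptions, for every sequence of networks and every $k\ge2$,*

$$
\lim_{\chi\to0}\limsup_{N\to\infty}\left|\frac{\mathbb P(Q\ne1)}\chi-\frac56\right|=0,\qquad
\lim_{\chi\to0}\limsup_{N\to\infty}\left|\mathbb P(Q=k\mid Q\ne1)-\frac{\varphi(k)}{2^k-1}\right|=0 .
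$$

Influence need not be multiscale here. The limiting probabilities of periods $2,3,4,5,\dots$ are $\frac13,\frac27,\frac2{15},\frac4{31},\dots$, and they sum to one. A small punishment thus has two first-order effects. It lowers hatred to $c^*=1-\frac43\chi+O(\chi^2)$, and it creates a chance of about $\frac56\chi$ that the society never settles.

### 4.4 A world of equals

**Proposition 4.** *Fix $\chi$ and let $w_i=1/N$. Under the standing assumptions there is $c_\chi>0$ such that, for all $k\ge2$,*

$$
\liminf_{N\to\infty}\mathbb P(Q=k)\ge c_\chi\,\varphi(k)\lambda^k .
$$

*On the other hand, $\pi(k)\le\theta\lambda^{k-1}$ for prime $k$. Hence the law of $Q$ does not converge to $\pi$.*

A long prime period $k$ is more likely under equal influence than under Zipf's law, by a factor of order at least $k$. The network disappears from the limiting level of hatred but remains visible in its period.

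## 5 Conclusion

With uniform preferences and no dominant agent, a large population makes the level of hatred predictable, but whether the consensus comes to rest remains random. We have found the limit law of the period for multiscale influence, and its first-order form under weak punishment for all networks without a dominant agent. For equal influence and a fixed punishment we have only bounds, and an exact formula remains open.

## A Appendix: Proofs

### Preliminaries

**Part 1. The mean field.** Put $y=2c-1$ and $u_i=1-2\phi_i$. Let $G$ be the map $F$ in this coordinate, and let $y_t=2c_t-1$. For $y>0$,

$$
G(y)=\sum_iw_i\left(\frac{y-u_i}2\pm\frac{1+u_iy}2\right),
$$

with the plus sign exactly when $\sigma_i>\chi(1+u_iy)$. Since $u_i$ is uniform on $(-1,1)$,

$$
\bar G(y):=\mathbb EG(y)=\frac12-\chi+\frac y2-\frac\chi3y^2,\qquad \mathbb E[G'(y)]=\frac12-\frac\chi3y .
$$

For $y\le0$ the sampling rule gives $\bar G(y)=\frac12-\chi+\frac y2-\chi y^2$. Thus $\bar G$ is concave, $\bar G(-1)>-1$, $\bar G'\ge1/6$ everywhere, and $\bar G'\le1/2$ on $[0,1]$. Its unique fixed point is $y^*\in(0,1-2\chi)$. Moreover $\bar G'(y^*)=\bar\lambda$ and $\mathbb E[G'(y^*)]=\lambda$.

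A $w$-weighted average of independent bounded variables has variance $O(\omega)$. Apply this to $G$ on a fine grid, and to the weight of the agents who switch between consecutive grid points. It follows that $\sup|G-\bar G|\to0$ in probability.

**Part 2. The jumps.** On $(0,1)$, agent $i$ can switch only at her *threshold* $\tau_i=(\sigma_i/\chi-1)/u_i$. The pair $(\tau_i,u_i)$ has density $\chi|u|/2$ on $(0,1)\times(-1,1)$. The jump of $G$ at $\tau_i$ is $-\operatorname{sgn}(u_i)w_i(1+u_i\tau_i)$. We approximate it by

$$
\xi_i=-\operatorname{sgn}(u_i)\,w_i(1+u_iy^*).
$$

For an interval $I\subset(0,1)$, define a measure on $\mathbb R\setminus\{0\}$ by

$$
\mu_I(B)=\frac1{|I|}\sum_i|\xi_i|\,\mathbf 1\{\tau_i\in I,\ \xi_i\in B\}.
$$

For deterministic $I$, the mean $\mu=\mathbb E\mu_I$ does not depend on $I$. It is supported in $[-2\omega,2\omega]$, has $\mu(\mathbb R_\pm)=a_\pm$, and has total mass $\chi/2<1/4$.

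For a finite signed measure $\nu$, let $\nu^\ell$ be its restriction to $\{|h|\le\ell\}$. Let $\|\nu\|$ be the supremum of $\int\psi\,d\nu$ over functions with $|\psi|\le1$ that are 1-Lipschitz in $\log|h|$ on each half-line. Put

$$
D(I)=\|\mu_I-\mu^{|I|}\|,\qquad b_\nu(\ell)=\int\min\left(\frac{|h|}\ell,\frac\ell{|h|}\right)\nu(dh),\qquad \beta=\sup_\ell b_\mu(\ell).
$$

Note that $|b_\nu(\ell)|\le\|\nu\|$.

**Lemma 1.** *Let $\nu(B)=\ell^{-1}\sum_i|h_i|\mathbf 1\{h_i\in B\}$, where the $h_i\in[-\ell,\ell]$ are independent. Suppose $\bar\nu=\mathbb E\nu$ has mass at most one. Then $\mathbb E\|\nu-\bar\nu\|\to0$ uniformly as $b_{\bar\nu}(\ell)\to0$.*

*Proof.* Use the bins $\pm(\ell e^{-(j+1)\kappa},\ell e^{-j\kappa}]$, $j\ge0$. The variance of $\nu(B)$ is at most $\int_B(|h|/\ell)\,d\bar\nu$. Hence

$$
\mathbb E\|\nu-\bar\nu\|\le2\kappa+2\sum_j\min\big(b_{\bar\nu}(\ell),e^{-j\kappa}\big)^{1/2}.
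$$

Let $b_{\bar\nu}(\ell)\to0$, and then $\kappa\to0$. ∎

**Part 3. Following the orbit.** Let $\Gamma^*=(y^*-\eta,y^*+\sqrt\eta)$. Reveal all the $u_i$, the set of agents whose thresholds lie in $\Gamma^*$, and the $\sigma_i$ of the other agents. For small fixed $\eta$, Part 1 and Lemma 1 show that the following hold with probability tending to one.

- **(a)** $\sup|G-\bar G|\le\eta^2$ and $\omega\le\eta^2$, and the thresholds in $(y^*-\eta,y^*)$ have $\sum|\xi_i|\le\eta$.
- **(b)** $D(\Gamma^*)\le\eta$.
- **(c)** For every placement of the unrevealed thresholds, $G'=\lambda+O(\sqrt\eta)$ on $\Gamma^*$, and the jump at $\tau_i\in\Gamma^*$ is $\xi_i(1+O(\sqrt\eta/\chi))$.

For (c), note that the agents who switch in $\Gamma^*$ have total weight $O(\sqrt\eta)$. We let $\eta\to0$ so slowly that these statements remain true. Properties (b) and (c) depend only on what has been revealed, and we assume them from now on.

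To *cut* at a known point is to reveal on which side of it each threshold lies. Cuts divide $\Gamma^*$ into open *cells*. After any adaptive sequence of cuts, the thresholds are independent and uniform in their cells. A cut at $y_t$ determines $y_{t+1}$.

Suppose we have cut at the orbit points before time $T$, and $\ell_T=|y_T-y_{T-q}|>0$. Consider intervals $\Gamma_0,\dots,\Gamma_{q-1}$ of a common length $H$, which begin at $y_{T-q},\dots,y_{T-1}$ and extend in the direction of $y_T-y_{T-q}$. We say that a *$q$-run of quality $\varepsilon$* starts at $T$ if these intervals are distinct cells and

$$
\ell_T\le\varepsilon H,\qquad D(\Gamma_r)\le\varepsilon\ \text{ for all }r,\qquad \mu\{\varepsilon\ell_T<|h|\le H\}\le\varepsilon. \tag{1}
$$

Under (a), the orbit increases until it enters $\Gamma^*$. The bounds on $\bar G'$ show that it enters at a point $y_{T-1}\le y^*-\eta/7$, and that $\eta/15\le y_T-y_{T-1}\le\eta$. By (a) and (b), the cell to the right of $y_{T-1}$ has $D=O(\sqrt\eta)$. So, with probability tending to one, a *first run* starts, with $q=1$, quality $O(\sqrt\eta)$ and $\ell_T\gg\omega$.

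For $t\ge T$, let $\Delta_t=y_t-y_{t-q}$ and $\ell_t=|\Delta_t|$. Let $I_t$ be the interval between $y_{t-q}$ and $y_t$. *Step $t$* is the cut at $y_t$. Since $\Delta_{t+1}=G(y_t)-G(y_{t-q})$, property (c) gives

$$
\Delta_{t+1}/\Delta_t=\lambda+\mu_{I_t}(\mathbb R_+)-\mu_{I_t}(\mathbb R_-)+o\big(1+\mu_{I_t}(\mathbb R)\big). \tag{2}
$$

A threshold in $I_t$ is *big* if $|\xi_i|>\ell_t/20$. The step is *calm* if there is no big threshold and $\mu_{I_t}(\mathbb R)\le1/3$. The ratio (2) then lies in $[1/10,9/10]$. The run *ends* at its first step that is not calm. Sums over $t$ will range over all steps of the run, including the last.

During the run, $I_t$ is the initial piece of what remains of $\Gamma_r$, where $r\equiv t-T \pmod q$. The pieces have total length at most $10\varepsilon H$. If the run never ends, the $q$ subsequences converge to points of the disjoint cells $\Gamma_r$, so $Q=q$.

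Let $\nu_t$ be the measure $\mu_\Gamma$ of the remaining cell $\Gamma$ just before step $t$. It is the conditional mean of $\mu_{I_t}$, and

$$
\mu_{\Gamma_r}-\nu_{\rm cut}\le\nu_t\le(1+C\varepsilon)\mu_{\Gamma_r}, \tag{3}
$$

where $\nu_{\rm cut}=H^{-1}\sum_{t\text{ calm}}\ell_t\mu_{I_t}$ has mass at most $4\varepsilon$. In particular, the remaining cell has $D=O(\varepsilon)$. Put $b=\sum_rb_{\mu_{\Gamma_r}}$. By (1) and the geometric decay of $\ell_t$,

$$
b\le q(\beta+\varepsilon),\qquad \sum_tb(\ell_t)\le C(\chi+\varepsilon). \tag{4}
$$

**Lemma 2.** *For small $\varepsilon$, step $t$ fails to be calm with conditional probability at most $Cb(\ell_t)$. The run never ends with probability at least $e^{-C(\chi+\varepsilon)}$. The constants depend only on $q$.*

*Proof.* The expected number of big thresholds is at most $Cb(\ell_t)$, and also at most $20\nu_t(\mathbb R)\le6$. The mass contributed by the other thresholds has mean at most $1/4+O(\varepsilon)$ and variance at most $Cb(\ell_t)$. Chebyshev's inequality gives the first claim.

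Each threshold falls in $I_t$ with probability $O(\varepsilon)$, so no big one does with probability at least $e^{-12}$. Independently, by Markov's inequality, the others contribute at most $1/3$ with probability at least $1/5$. Together with the first claim, this shows that a step is calm with probability at least $e^{-C'b(\ell_t)}$.

Therefore $\mathbf 1\{\text{all steps up to }t\text{ are calm}\}\exp(C'\sum_{s\le t}b(\ell_s))$ has expectation at least one. Now apply (4). ∎

### Proof of Proposition 1

Under (a), the orbit enters $W=(y^*-\eta,y^*+\eta)$. It stays there, because $|G(y)-y^*|\le|y-y^*|/2+\eta^2$ on $W$. This proves part 1. Lemma 2, applied to the first run, gives the lower bound in part 3.

For the rest we count level crossings, in the manner of Kac and Rice. Condition only on the initially revealed information. We may assume that (a) has conditional probability $1-o(1)$.

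The function $X(y)=y-G(y)$ increases between its jumps. For each level $s$, almost surely neither one-sided limit of $X$ at a threshold in $W$ equals $s$. Indeed, given the other thresholds, this would confine that threshold to a finite set.

Let $Z(s)$ count the continuous crossings of $s$ in $W$. Let $J^\uparrow(s)$ and $J^\downarrow(s)$ count the upward and downward jumps across $s$. Upward and downward crossings alternate, so $|Z+J^\uparrow-J^\downarrow|\le1$. By (a),

$$
\mathbb E\big[Z(s)+J^\uparrow(s)-J^\downarrow(s)\big]=1+o(1)\quad\text{uniformly for }|s|\le\eta/3. \tag{5}
$$

Let $L(s)=\mathbb E\sum1/X'(y)$, the sum being over the continuous crossings. This is the density of the measure $B\mapsto\mathbb E|\{y\in W:X(y)\in B\}|$. It is bounded for each $N$, and $\mathbb EZ(s)=(1-\lambda+o(1))L(s)$.

A threshold in $\Gamma^*$ lies in $W$ with probability $o(1)$, and otherwise lies to the right of $W$. Let $L_i$ be the density $L$ computed conditionally on $\tau_i\notin W$. Given $\tau_i=y\in W$, the variable $X(y-)$ has the law that $X(y)$ has given $\tau_i\notin W$. Hence

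$$
\mathbb EJ^\uparrow(s)=\frac1{|\Gamma^*|}\sum_{\xi_i<0}\int_{s-|\xi_i|}^sL_i,\qquad
\mathbb EJ^\downarrow(s)=\frac1{|\Gamma^*|}\sum_{\xi_i>0}\int_s^{s+\xi_i}L_i, \tag{6}
$$

up to factors $1+o(1)$ in the lengths of the ranges. The sums are over thresholds in $\Gamma^*$. By (b), the total lengths of the ranges, divided by $|\Gamma^*|$, are $a_-+o(1)$ and $a_++o(1)$.

We have $L_i\le(1+o(1))L$ and $Z\le1+J^\downarrow$. It follows that $(1-\lambda-a_+-o(1))\sup L\le1$, so $\sup L\le3$. If $\tau_i$ is frozen anywhere in $W$, the same argument with one extra crossing bounds the conditional density by $6$. Therefore $L_i=L+o(1)$ uniformly.

Put $\tilde L=L-1/(1-\bar\lambda)$. Since $1-\bar\lambda=1-\lambda+a_--a_+$, equations (5) and (6) give

$$
|\tilde L(s)|\le\frac{a_-+a_+}{1-\lambda}\sup_{|s'-s|\le3\omega}|\tilde L(s')|+o(1)\qquad(|s|\le\eta/3).
$$

The factor is at most $1/2$, and $\eta/\omega\to\infty$. Iterating shows that $\tilde L=o(1)$ on $[-3\omega,3\omega]$. Consequently

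$$
\mathbb EZ(0)\to\frac{1-\lambda}{1-\bar\lambda},\qquad \mathbb EJ^\uparrow(0)\to\frac{a_-}{1-\bar\lambda}.
$$

Under (a), any fixed point lies in $W$, and $Z(0)=0$ forces $J^\uparrow(0)\ge1$. Markov's inequality now gives both bounds in part 2. If the orbit converges, $X$ or one of its one-sided limits vanishes at the limit point, so almost surely $Z(0)\ge1$. This completes part 3. ∎

### The end of a run

**Part 1. A map with one jump.** We use the following known result (Laurent and Nogueira 2018, Theorem 3 and Section 5.2). For $0<\Lambda,\alpha<1$, consider

$$
z\mapsto\Lambda z+\alpha-\mathbf 1\{z\ge0\}. \tag{7}
$$

Every orbit enters $[\alpha-1,\alpha)$, where the map is a translate of $z\mapsto\Lambda z+1-\Lambda(1-\alpha)\bmod1$. To each reduced fraction in $(0,1)$ with denominator $k$ there corresponds an interval of values of $\alpha$, of length

$$
\frac{(1-\Lambda)^2\Lambda^{k-2}}{1-\Lambda^k}.
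$$

These intervals are disjoint, and their endpoints are continuous in $\Lambda$. For almost every $\alpha$ in such an interval, all orbits converge to a cycle of minimal period $k$ that avoids $0$.

Let $B_k(\Lambda)$ be the union of the $\varphi(k)$ intervals with denominator $k$. The identity $\sum_{k\ge1}\varphi(k)\Lambda^k/(1-\Lambda^k)=\Lambda/(1-\Lambda)^2$ gives $\sum_{k\ge2}|B_k(\Lambda)|=1$.

Fix $q$. For $x\in[1/4,3/4]$, $p\in[0,1]$ and $v\ne0$, define

$$
R(z)=1+x^qz+x^{q-1}v\,\mathbf 1\{z\ge p\}.
$$

Call $(x,p,v)$ *regular* if the orbit of $0$ converges to a cycle without ever landing on it, and neither the orbit nor the cycle contains $p$. Let $n(x,p,v)$ be the length of that cycle. Since the branches are injective contractions, the regular triples form an open set on which $n$ is locally constant.

If $v>0$, the orbit converges to a fixed point to the right of $p$. If $v<0$, the map $R$ is affinely conjugate to (7), with

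$$
\Lambda=x^q,\qquad \alpha=\frac{1-(1-x^q)p}{x^{q-1}|v|}.
$$

When $\alpha>1$ the orbit again converges to a fixed point to the right of $p$. In particular, $n\ge2$ forces $v\le-1/4$.

For fixed $x$, the point $R^j(0)$ equals $\sum_{m<j}x^{qm}$ plus one of finitely many multiples of $v$. So the coincidences $R^j(0)=p$ and $R^j(0)=R^{j'}(0)$, $j\ne j'$, confine $(p,v)$ to countably many lines. Hence, for every $x$, almost every $(p,v)$ is regular.

Changing variables from $p$ to $\alpha$ gives, for $k\ge2$ and almost every $s>0$,

$$
s\,\big|\{p:n(x,p,-1/s)=k\}\big|=K_k(x,s):=\frac{x^{q-1}}{1-x^q}\,\big|B_k(x^q)\cap[xs,x^{1-q}s]\big|. \tag{8}
$$

The $K_k$ are continuous. Their sum converges uniformly, is $O(s)$, and vanishes for $s\ge4$. As $j$ ranges over $\mathbb Z$, the intervals $[x^{j+1}s,x^{j+1-q}s]$ cover almost every positive number exactly $q$ times. Therefore

$$
\sum_{j\in\mathbb Z}K_k(x,x^js)=\rho_k(q,x),\qquad \sum_{k\ge2}\rho_k(q,x)=\frac{qx^{q-1}}{1-x^q}. \tag{9}
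$$

**Part 2. Reduction to one jump.** Assume now that $\beta\to0$. The punishment $\chi$ is either fixed or tends to zero, and $\sqrt\eta=o(\chi)$. Define the effective slope

$$
x(\ell)=\lambda+\mu\big((0,\ell]\big)-\mu\big([-\ell,0)\big)\in[1/4,3/4].
$$

For each fixed $A$, the measure $\mu$ gives mass $O(\beta)$ to $\{\ell/A\le|h|\le A\ell\}$. So $x(\ell)$ changes by $o(1)$ when $\ell$ changes by a bounded factor. By (c),

$$
D(I)=o(1)\ \Longrightarrow\ G\text{ increases by }\big(x(|I|)+o(1)\big)|I|\text{ across }I. \tag{10}
$$

**Lemma 3.** *Let $\Gamma$ be a cell with $D(\Gamma)=o(1)$, and let $I\subset\Gamma$ be an interval determined by the revealed information. Then $D(I)\to0$ in conditional probability, uniformly in $I$. This remains true if any given agent is deleted from the measures.*

*Proof.* We have $\sup b_{\mu_\Gamma}\le\beta+D(\Gamma)=o(1)$. In particular each atom of $\mu_\Gamma$ has mass $o(1)$, so deleting an agent preserves the hypothesis.

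Put $\ell=|I|$. The probability that $I$ contains a threshold with $|\xi_i|>\ell$ is at most $b_{\mu_\Gamma}(\ell)$. Lemma 1 gives $\|\mu_I^\ell-\mu_\Gamma^\ell\|\to0$ in probability. Finally $\|\mu_\Gamma^\ell-\mu^\ell\|\le C(D(\Gamma)+\beta)$. To see this, replace the sharp cutoff at $\ell$ by one that is linear in $\log|h|$ on $[\ell/3,\ell]$. ∎

Let $\mu_-$ be the negative part of $\mu$, reflected onto $(0,\infty)$.

**Lemma 4.** *Fix $q$, and condition on the start of a $q$-run of quality $\varepsilon=o(\chi)$. Let $\ell$ be the length of its last step, with $\ell=0$ if it never ends. There is a random integer $n\ge1$, equal to $1$ if the run never ends, with the following properties.*

*(i) Outside an event of probability $o(\chi)$, a run that ends is followed, at a stopping time, by an $nq$-run of quality $o(1)$. If $\ell'$ is the first step length of that run, $\mu$ gives mass $o(1)$ to the sizes $|h|$ between $\ell$ and $\ell'$.*

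*(ii) If $g(k,x)$ is bounded, continuous in $x$, and zero for $k=1$, then*

$$
\mathbb E\,g(n,x(\ell))=\mathbb E\int_\ell^{\ell_T}\sum_{k\ge2}\rho_k(q,x(h))\,g(k,x(h))\,\mu_-(dh)+o(\chi).
$$

The lemma applies to arbitrary sequences of starts, so its errors are uniform over starts of a given quality.

*Proof.* **1) A run ends through a single big threshold.** Call a step *clean* if $D(I_t)\le\varepsilon'$. By Lemma 3 we can choose $\varepsilon'\to0$ so that each step is clean with conditional probability at least $1-\varepsilon'$, also after deleting any given agent. Fix an integer $M$. Each of the following four events has probability $o(\chi)$.

- *The run ends within its first $M$ steps.* By (1), $\|\mu_{\Gamma_r}-\mu^{\varepsilon\ell_T}\|\le2\varepsilon$. So $b(\ell_t)=O_M(\varepsilon)$ at these steps, and Lemma 2 applies.

- *Some step is calm but not clean, and the run ends within the next $M$ steps.* At step $t$ this has conditional probability $O_M(\varepsilon'b(\ell_t))$, because $b(\ell_{t+j})\le10^jb(\ell_t)$. Sum using (4).

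- *Some step contains a big threshold, and is not clean after that agent is deleted.* By independence, this has conditional probability $O(\varepsilon'b(\ell_t))$ at step $t$.

- *The run ends without a big threshold.* Fix $\kappa<1/20$. One possibility is that $I_t$ contains two thresholds with $|\xi_i|>\kappa\ell_t$, which has probability $O_\kappa(b(\ell_t)^2)$. Otherwise the thresholds with $|\xi_i|\le\kappa\ell_t$ contribute mass above $1/3-1/20$, which exceeds $1/4$. By Chebyshev's inequality, this has probability at most $C\int_{|h|\le\kappa\ell_t}(|h|/\ell_t)\,d\mu_{\Gamma_r}$. The sums over $t$ are $o(\chi)$ and $O(\kappa\chi)$, and $\kappa$ is arbitrary.

Likewise, the expected number of pairs of big thresholds in a common step is at most $C\,\mathbb E\sum_tb(\ell_t)^2=o(\chi)$.

**2) The position and size of that threshold.** To each threshold in $I_t$ attach the triple

$$
(x,p,v)=\left(x(\ell_t),\ \frac{|\tau_i-y_{t-q}|}{\ell_t},\ \frac{\xi_i}{\ell_t}\right).
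$$

The expected counting measure $\mathcal L$ of these triples satisfies

$$
\mathcal L(\psi)=\mathbb E\sum_t\int\frac{\ell_t}{|h|}\int_0^1\psi\big(x(\ell_t),p,h/\ell_t\big)\,dp\ \nu_t(dh).
$$

Define $\mathcal M$ by the same formula with $\mu^{\varepsilon\ell_T}$ in place of $\nu_t$. Both measures give mass $O(\chi/A)$ to $\{|v|>A\}$, for every $A>0$.

Let $\psi$ be smooth with compact support in $\{v\ne0\}$. Only boundedly many steps contribute at any given $h$. So the integrands, summed over one residue class of $t$, form a function of $h$ that is bounded and Lipschitz in $\log|h|$, with constants depending only on $\psi$. By (1) and (3), $\mathcal L(\psi)-\mathcal M(\psi)=O(\varepsilon)=o(\chi)$.

The measure $\mu(dh)/|h|$ has density at most $(\chi/2y^*)\sum_iw_i^{-1}\mathbf 1\{|h|\le2w_i\}$. Hence, on $\{|v|\ge\kappa\}$, step $t$ contributes to $\mathcal M$ a density in $(p,v)$ of at most

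$$
C\chi\sum_i\ell_t^2w_i^{-1}\mathbf 1\{\kappa\ell_t\le2w_i\}.
$$

These bounds sum over $t$ to $O_\kappa(\chi)$. Thus $\mathcal M/\chi\le m(dx)\,dp\,dv$ on $\{|v|\ge\kappa\}$, where the measure $m$ has bounded mass.

It suffices to argue along subsequences. We may therefore assume that $\mathcal L/\chi$ and $\mathcal M/\chi$ have a common vague limit. This limit inherits a bound of the same form, so it charges neither the irregular triples nor $\{|v|=1/20\}$.

Set $n=n(x,p,v)$ if the run ends with exactly one big threshold and its triple is regular. Set $n=1$ otherwise. Let $\psi_g=g(n(x,p,v),x)$ on regular triples and $\psi_g=0$ elsewhere. It vanishes for $|v|<1/4$. The portmanteau theorem and the bound on pairs give

$$
\mathbb E\,g(n,x(\ell))=\mathcal M(\psi_g)+o(\chi). \tag{11}
$$

Also, for each $\kappa>0$ there is a compact set of regular triples such that a big threshold with its triple outside that set occurs with probability at most $\kappa\chi+o(\chi)$.

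**3) The next run.** Fix $\kappa$ and this compact set, and take $M$ large. Suppose the run ends at step $t$ and none of the exceptional events occurs. Reveal the position $\tau_i$ of the big threshold and cut there. It now belongs to no cell, and the other thresholds remain independent and uniform in their cells. By compactness, we may assume that the triple converges to a regular triple $(x,p,v)$.

Consider neighbourhoods of radius $A\ell$ around $y_{t-q},\dots,y_{t-1}$. By choosing $M$, we can take $A$ as large as we wish while keeping these neighbourhoods inside distinct intervals $\Gamma_r$. They are covered by the preceding $M$ clean steps, the two parts of $I_t$, and the remaining cells ahead. All these cells have $D=o(1)$ in probability. By Lemma 3, this persists under any bounded number of further cuts.

By (10), the increment of $G$ between two orbit points in one neighbourhood is therefore $x$ times their distance, plus $\xi_i$ if $\tau_i$ separates them, plus $o(\ell)$. Since the orbit of $0$ under $R$ avoids $p$, induction gives

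$$
\frac{y_{t+(j-1)q}-y_{t-q}}{\Delta_t}\longrightarrow R^j(0)\quad\text{in probability, for each fixed }j\ge0 .
$$

The earlier orbit points in this neighbourhood converge to a backward orbit of $0$ under $R$. In each of the other $q-1$ neighbourhoods, the rescaled orbit points converge to an increasing affine image of the same two-sided sequence.

By regularity, no point of this sequence lies on the limiting $n$-cycle, and neither does $p$. The sequence eventually approaches every point of the cycle monotonically and from the same side. We can therefore fix a small $H_0>0$, and then a large $j$, such that at time $T'=t+jq$ the following hold with probability $1-o(1)$:

- the intervals of length $H_0\ell$ ahead of $y_{T'-nq},\dots,y_{T'-1}$ are disjoint and contain no cut;
- for $\ell'=|y_{T'}-y_{T'-nq}|$, the ratio $\ell'/\ell$ is bounded away from zero and is less than $\kappa H_0$.

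Cut at the far ends of these intervals. Lemma 3 gives the second condition in (1). The third condition, and the assertion about $\ell'$, hold because $\mu$ gives mass $o(1)$ to any range of sizes of bounded ratio. We obtain an $nq$-run of quality $\kappa$. Letting $\kappa\to0$ slowly proves (i).

**4) The rates.** Put $K(x,s)=\sum_kg(k,x)K_k(x,s)$. By (8),

$$
\mathcal M(\psi_g)=\mathbb E\int_0^{\varepsilon\ell_T}\sum_tK\big(x(\ell_t),\ell_t/h\big)\,\mu_-(dh).
$$

Fix $h\le\varepsilon\ell_T$ and a large $A$. Steps with $\ell_t>Ah$ contribute nothing to the sum. Steps with $\ell_t<h/A$ contribute $O(1/A)$. There are $O(\log A)$ other steps, and with probability $1-o(1)$ all those that occur are calm and clean.

On this event there are two cases. Either $\ell>Ah$ and the sum is zero, or $\ell<h/A$ and the successive ratios of the intermediate steps are $x(h)+o(1)$, by (2). In the second case, (9) shows that the sum equals

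$$
\sum_k\rho_k(q,x(h))\,g(k,x(h))+O(1/A)+o(1).
$$

The sum is always bounded, and the estimates are uniform in $h$. Integrate against $\mu_-$, which has mass $O(\chi)$, and let $A\to\infty$. The omitted range $\varepsilon\ell_T<h\le\ell_T$ has mass at most $\varepsilon$. With (11), this proves (ii). ∎

### Proof of Proposition 2

Since $1-y^*\le|\xi_i|/w_i\le2$, we have $\beta=O(\gamma)\to0$. For the same reason, $\mu^\ell$ gives mass $a_\pm\sum_{w_i\le\ell}w_i+o(1)$ to $\mathbb R_\pm$, uniformly in $\ell$. Hence

$$
x(\ell)=\tilde x(\ell)+o(1),\qquad\text{where }\ \tilde x(\ell)=\lambda-\mu_-\big((0,\ell]\big)/\theta .
$$

The function $\tilde x$ is continuous, equals $\lambda$ at $\ell=0$, and equals $\bar\lambda$ for $\ell\ge2\omega$.

Fix $q_0$. Let $V(q,x)$ be the probability that the Markov chain ends at $q_0$ if it is at $q$ at time $x$. Extend $V(q,\cdot)$ continuously by constants outside $[\bar\lambda,\lambda]$. Inside this interval, the backward equation reads

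$$
-\partial_xV(q,x)=\theta\sum_{k\ge2}\rho_k(q,x)\big(V(kq,x)-V(q,x)\big).
$$

Apply Lemma 4(ii) with $g(k,x)=V(kq,x)-V(q,x)$, and use $\mu_-(dh)=-\theta\,d\tilde x(h)$. The integral becomes $V(q,\tilde x(\ell_T))-V(q,\tilde x(\ell))+o(1)$. Therefore

$$
\mathbb E\,V(nq,\tilde x(\ell))=V(q,\tilde x(\ell_T))+o(1).
$$

By Lemma 4(i), we can apply this identity to the first $J$ runs in succession, for any fixed $J$. The initial value is $V(1,\bar\lambda)=\pi(q_0)$. We stop if a run never ends, in which case the value is $V(q,\lambda)=\mathbf 1\{Q=q_0\}$. We also stop if the period of the run exceeds $q_0$, in which case the value is zero.

By Lemma 2, the probability of not having stopped after $J$ runs is at most $(1-c)^J+o(1)$, where $c>0$ depends only on $q_0$. Letting $N\to\infty$ and then $J\to\infty$ gives

$$
\liminf\mathbb P(Q=q_0)\ge\pi(q_0).
$$

By (9) the total jump rate of the chain is bounded, so $\sum_q\pi(q)=1$. These lower bounds therefore imply convergence in total variation.

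The chain leaves state $1$ at rate $\theta/(1-x)$. It leaves the set $\{1,2\}$ at rate $2\theta x/(1-x^2)$ from either state, by (9) and the value $\rho_2(1,x)=1/(1+x)$. Integrating these rates from $\bar\lambda$ to $\lambda$ gives the two formulas. ∎

### Proof of Proposition 3

If either limit failed, it would fail along a sequence $\chi\to0$ in which $N$ can be taken as large as we please for each $\chi$. Take $N$ so large that (a)–(c) hold with $\eta=\chi^4$, outside an event of probability $o(\chi)$. The first run then has quality $O(\chi^2)$. Since $\beta\le\chi/2\to0$, Lemma 4 applies.

By Lemma 2, the first run ends with probability $O(\chi)$. Moreover $\ell_T>2\omega$, and $x(h)\to1/2$ uniformly. So for bounded $g$ with $g(1)=0$, Lemma 4(ii) gives

$$
\mathbb E\,g(n)=a_-\sum_{k\ge2}\rho_k(1,\tfrac12)\,g(k)+o(\chi)=\frac{5\chi}6\sum_{k\ge2}\frac{\varphi(k)}{2^k-1}\,g(k)+o(\chi).
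$$

Here we used $a_-/\chi=1/4+y^*/6\to5/12$.

For each fixed value of $n$, Lemma 2 shows that the second run never ends with conditional probability $1-o(1)$. By the last display, $\limsup\mathbb P(n>k)/\chi\to0$ as $k\to\infty$. Hence $\mathbb P(Q\ne n)=o(\chi)$. Both claims follow, since $\sum_{k\ge2}\varphi(k)/(2^k-1)=1$. ∎

### Proof of Proposition 4

Follow the first run until, for the first time, the next step has length $\ell_t\le100/N$. By Lemma 2 it gets there with probability at least $p_0-o(1)$, and then $\ell_t\ge10/N$. Do not cut at $y_t$.

The remaining cell $\Gamma$ contains $I=(y_{t-1},y_{t-1}+300/N)$. The affine branch of $G$ at $y_{t-1}$ has slope $\lambda+o(1)$. Its extension has a fixed point $z$ with $10/N\le z-y_{t-1}\le200/N$.

Every $|\xi_i|$ is at least $2\chi/N$, and $D(\Gamma)=o(1)$. So $\Gamma$ contains at most $N|\Gamma|$ thresholds. The probability that $I$ contains none of them, apart from a given one, is therefore at least an absolute constant $c>0$.

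Take an agent of $\Gamma$ with $\xi_i<0$. Suppose that hers is the only threshold in $I$, and that

$$
\tau_i=z-\frac{\alpha|\xi_i|}{1-\lambda},\qquad \alpha\in B_k(\lambda).
$$

In the coordinate $(y-\tau_i)/|\xi_i|$, the two branches of $G$ on $I$ are within $o(1)$ of those of (7), with $\Lambda=\lambda$. The interval $I$ contains a neighbourhood of the invariant interval $[\alpha-1,\alpha]$. The orbit starts at $\alpha/(1-\lambda)-d$, where $d=(z-y_{t-1})/|\xi_i|$ lies in a fixed compact set.

For each $d$, the orbit under (7) hits $0$ for only countably many $\alpha$. For almost every other $\alpha\in B_k(\lambda)$, it converges to a $k$-cycle that avoids $0$. This behaviour survives small perturbations of $d$ and of the branches. By Fatou's lemma and compactness, the set of $\alpha$ for which $Q=k$ has measure at least $|B_k(\lambda)|-o(1)$, uniformly in $i$.

The events for different agents are disjoint. The density of $\alpha$ for agent $i$ is $|\xi_i|/((1-\lambda)|\Gamma|)$, and these densities sum to $a_-/(1-\lambda)+o(1)$. Therefore

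$$
\liminf\mathbb P(Q=k)\ge\frac{p_0\,c\,a_-}{1-\lambda}\,|B_k(\lambda)|\ge c_\chi\,\varphi(k)\lambda^k .
$$

Finally, the Markov chain can reach a prime $k$ only by a single jump from $1$. Hence

$$
\pi(k)\le\theta\int_{\bar\lambda}^\lambda\rho_k(1,x)\,dx\le\theta\int_0^\lambda(k-1)x^{k-2}\,dx=\theta\lambda^{k-1}.
$$

For large primes this is smaller than $c_\chi(k-1)\lambda^k$. ∎
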